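\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Limits of Delay Jitter in Mobile Edge Computing\\ with a Tail-Drop Transmission Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-sensitive services carried by mobile edge computing (MEC) need a delay that is predictable as well as small. For a two-stage tandem model of MEC, Cao \emph{et al.} computed the delay jitter of one pause-and-resume protocol and found that tuning the transmission rate lowers it. This paper bounds what any control of the transmission can achieve. We keep their assumptions that tasks are admitted whenever the $N$-task transmission buffer has room, are served in order, and have independent, identically distributed computation times that are not known in advance. The computation time may have any finite variance $\sigma^2$. For every traffic process, link, computation buffer and feedback policy, the centered delay dominates, in convex order, that of the $(N+1)$th task of an explicit D/G/1 queue. The delay variance is at least $\sigma^2+C^*$, where $C^*$ is an explicit $N$-term sum that depends on the throughput. For a backlogged user with a one-slot link, immediate feedback and real-valued timing, we construct a pacing policy with variance at most $\sigma^2+2C^*$. It also has the least average delay at its throughput, and it is within a factor $3$ of optimal in every centered $L^p$ norm. Neither coefficient of $C^*$ can be improved. With slotted timing and Markovian arrivals that overload the server, the jitter guarantee holds up to an additive constant and a throughput loss exponentially small in $N$.
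\end{abstract}

\section{Introduction}\label{sec:intro}

Remote control, industrial automation and immersive video are expected to depend on mobile edge computing (MEC) in sixth generation networks. These services need results on time, so the fluctuation of the delay matters as much as its average. The usual measure of fluctuation is the delay standard deviation, or jitter.

Cao, Feng, Ge and Lu \cite{Cao} modeled task offloading by two finite queues in tandem: a transmission buffer at the user equipment (UE) and a computation buffer at the edge server. The UE pauses when the second buffer is full. They computed the delay distribution of this feedback loop. Their experiments show that, in overload, the jitter is smallest at an intermediate transmission rate, and they propose allocating resources under constraints on such characteristics. A designer must then know which constraints can be met at all. Could a better link, a larger computation buffer, or a more elaborate feedback rule make the jitter as small as desired?

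We show that they cannot, and that the obstacle is the transmission buffer. Suppose it holds $N$ tasks and rejects a task only when it is full. Then the admission time of a task is settled before the $N$ preceding computation times have been observed. The system can compensate for their randomness only by leaving the processor idle, which costs throughput.

To state the resulting limit, let the computation times be independent and identically distributed (i.i.d.) with variance $\sigma^2$, and let $Z_k$ be the sum of $k$ of them. Let $\theta$ be the required throughput, and define $c^*$ by $\E\max(Z_N/N,c^*)=1/\theta$. Every policy that serves tasks in order, without knowing their computation times in advance, has jitter $D_{sd}$ satisfying
\begin{equation}\label{eq:main}
D_{sd}^2\ \ge\ \sigma^2+C^*,\qquad
C^*=\sum_{k=1}^{N}\frac1k\,\E\big[(Z_k-kc^*)^+\,(Z_k-k/\theta)\big].
\end{equation}
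A companion bound covers every convex measure of delay fluctuation. Conversely, for a backlogged UE with an ideal link, a sliding-window pacing policy attains $D_{sd}^2\le\sigma^2+2C^*$ at throughput exactly $\theta$. In that setting, \eqref{eq:main} determines the least jitter within a factor $\sqrt2$ for every computation time distribution, buffer size and throughput. It is exact for $N=1$ and at full utilization, where the least jitter is $\sigma\sqrt{N+1}$.

Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:model} describes the model. Section \ref{sec:main} proves the lower bounds and analyzes the policy. Section \ref{sec:ex} examines their sharpness and gives examples. Sections \ref{sec:disc} and \ref{sec:conc} discuss the assumptions and the remaining questions.

\section{Related work}\label{sec:rel}

Delay studies of MEC mostly evaluate a given system. Cao \emph{et al.} \cite{Cao} treated coupled transmission and computation by the matrix-geometric method. More recently, Aghababaiyan \emph{et al.} \cite{AGC} modeled latency and jitter across local, edge and cloud processing, and Bahrami and Ashtiani \cite{BA} gave a product-form approximation for offloading. Shekaramiz \emph{et al.} \cite{SLB} bounded the service of window flow control with a random server. We ask instead for a limit that holds for all protocols.

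Several extremal results are classical. Kingman \cite{King} showed that serving in arrival order minimizes the waiting time variance for a given input. Humblet \cite{Humb} and Hajek \cite{Haj} showed that regular input minimizes waiting in the absence of feedback. Mansour and Patt-Shamir \cite{MP} studied worst-case jitter regulation with a bounded buffer. The principle that a dead time in a feedback loop imposes a variance floor comes from minimum-variance control \cite{Ast}. In our problem a second, one-sided control, the idle time, acts during the dead time.

The mathematically closest work concerns inventory systems with a slow and a fast supplier. An admission plays the role of a slow order, and idle time that of a fast order. Xin and Goldberg used finite-horizon random walk maxima to bound lost-sales costs \cite{XG16}. They also proved that constant slow orders are asymptotically optimal for long lead times \cite{XG18}. As reported in \cite{Hu,TX}, Chen, Li and Xie \cite{CLX} made the latter gap exponentially small by primal--dual bounds. Hu \cite{Hu} proved that the better of two policy families is within $e/(e-1)$ of the optimal sum of linear holding, backlog and expediting costs. His lower bound pools all fast orders of one lead time into a single order. Tong and Xu \cite{TX} kept constraints at intermediate dates in a Brownian limit, and used the fact that raising low outcomes to a common floor is optimal in convex order.

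Our decomposition \eqref{eq:window} is the counterpart of the commitment constraint in \cite{Hu}. The second bound in Proposition \ref{prop:cx} is the pooled, common-floor bound of \cite{Hu,TX}. That bound alone can underestimate the jitter by an unbounded factor (Remark \ref{rem:pool}). Moreover, a guarantee on a sum of linear costs neither controls a variance nor keeps the throughput fixed. To our knowledge, the new results here are the bound through the reference queue with period $c^*$, the formula \eqref{eq:main}, and a single policy that matches them within constant factors for all even convex criteria at exactly the required throughput.

\section{System model}\label{sec:model}

The UE has a transmission buffer, queue 1, with room for $N\ge1$ tasks ($N_1$ in \cite{Cao}). The edge server has a computation buffer, queue 2. Admitted tasks are numbered $n=1,2,\dots$ and pass through both queues in this order. Task $n$ is admitted at time $t_n\geq0$, leaves queue 1 at time $d_n$, and starts computation at time $s_n$.

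The computation times $S_n$ are i.i.d.\ positive integers with mean $b_2=1/\mu_2$ and variance $\sigma^2\in(0,\infty)$. The discrete phase-type (D-PH) distributions of \cite{Cao} are examples. The delay of task $n$ and the idle time that follows it are
\[
T_n=s_n+S_n-t_n,\qquad I_n=s_{n+1}-s_n-S_n .
\]

Admission is by tail drop. At most one task is generated per slot, and it is admitted if and only if queue 1 has room. Thus $t_n$ is the first generation epoch that is later than $t_{n-1}$ and, if $n>N$, not earlier than $d_{n-N}$. The generation process is otherwise arbitrary. We also allow a \emph{backlogged} UE, for which $t_n=0$ when $n\le N$ and $t_n=d_{n-N}$ when $n>N$.

Let $\omega$ collect all other randomness, including task generation, the channel, timers and coin tosses. It is independent of $(S_n)$. Let $\mathcal G_n$ be the $\sigma$-field generated by $\omega,S_1,\dots,S_{n-1}$. A \emph{policy} is any choice of real, $\mathcal G_n$-measurable times $d_n$ and $s_n$ such that
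\[
d_n\ge\max(t_n,d_{n-1})+1,\qquad s_n\ge d_n,\qquad I_n\ge0,
\]
where $d_0=0$. A policy may therefore use any feedback, and may even know future arrivals and channel states. It may not use $S_n,S_{n+1},\dots$ before task $n$ starts. By induction on $n$, the admission rule gives
\begin{equation}\label{eq:dead}
t_n\ \text{is $\mathcal G_{n-N}$-measurable for all } n>N.
\end{equation}

A policy has \emph{throughput at least} $\theta\in(0,\mu_2]$ if $\limsup_n\E s_n/n\le 1/\theta$. It has throughput exactly $\theta$ if $\E s_n/n\to1/\theta$. We put
\[
b=1/\theta,\qquad \iota=b-b_2\ge0 ,
\]
so $\iota$ is the idle time allowed per task.

Write $\widetilde X=X-\E X$ for a centered random variable. Let $T^{(n)}$ be the delay of a task drawn uniformly from $N+1,\dots,N+n$, independently of everything else. For convex $\varphi:\mathbb R\to\mathbb R$, define
\[
D_\varphi=\liminf_{n\to\infty}\E\varphi\big(\widetilde T^{(n)}\big),\qquad
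D_{sd}^2=\liminf_{n\to\infty}\Var T^{(n)},\qquad
D_{ave}=\liminf_{n\to\infty}\E T^{(n)}.
\]
These definitions do not require a steady state.

\begin{remark}
Random transmission times, a finite computation buffer and pause timers only restrict the choice of $d_n$. Hence the system of \cite{Cao} is a policy for every choice of its parameters. Its throughput is $\lambda P_{off}$, the arrival rate times the offloading ratio, and $D_{sd}$ is its steady-state delay standard deviation. Our lower bounds apply to it directly. Our upper bounds use an \emph{ideal link}, which can carry a task in one slot and returns feedback immediately. They use real-valued times, except in Proposition \ref{prop:map}.
\end{remark}

\section{Limits of the random delay characteristics}\label{sec:main}

\subsection{The reference queue}

For a real number $c$, let $Z_k=S_1+\dots+S_k$ and $U_k=Z_k-kc$, with $U_0=0$. Put
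\[
M_k=\max_{0\le j\le k}U_j,\qquad L_k=-\min_{0\le j\le k}U_j,\qquad W_k=U_k+L_k,\qquad J_k=L_k-L_{k-1}.
\]
In an initially empty D/G/1 queue with arrival period $c$, the variable $W_k$ is the waiting time of task $k+1$, and $J_k$ is the idle time after task $k$. In particular, $J_k>0$ implies $W_k=0$. Reversing the increments shows that $W_k$ and $M_k$ have the same distribution. Define
\[
a_k=\frac{\E U_k^+}{k},\qquad q_k=\frac{\E (U_k^+)^2}{k},\qquad m_k=\E W_k,\qquad v=v(c)=\Var W_N .
\]
The sequence $a_k=\E(Z_k/k-c)^+$ is nonincreasing. This follows from Jensen's inequality, since a mean of $k+1$ terms is the average of its leave-one-out means.

Spitzer's identity \cite{Spi} states that, for $|z|<1$ and $x\ge0$,
\[
\sum_{k\ge0}z^k\,\E e^{-xM_k}=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\,\E e^{-xU_k^+}\Big).
\]
Differentiating each coefficient once and twice at $x=0$ gives
\begin{equation}\label{eq:spitzer}
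m_k=\sum_{j=1}^k a_j,\qquad \E M_k^2=\sum_{j=1}^k q_j+\sum_{i,j\ge1,\ i+j\le k}a_ia_j .
\end{equation}
Consequently,
\begin{equation}\label{eq:v}
\E J_i=a_i+c-b_2,\qquad v=\sum_{k=1}^N q_k-\sum_{i=1}^N a_i\,(m_N-m_{N-i}).
\end{equation}

The quantity that governs the jitter is
\[
C(c)=\sum_{k=1}^N\frac1k\E\big[(Z_k-kc)^+(Z_k-kb)\big]=\sum_{k=1}^N\big(q_k-(b-c)\,k\,a_k\big).
\]
Since $\sum_{i=1}^N(m_N-m_{N-i})=\sum_{k=1}^N ka_k$, equation \eqref{eq:v} yields
\begin{equation}\label{eq:Cv}
C(c)=v+\sum_{i=1}^N(a_i+c-b)(m_N-m_{N-i}).
\end{equation}

Finally, choose $c^*$ so that
\begin{equation}\label{eq:cstar}
c+a_N=\E\max(Z_N/N,\,c)=b\qquad\text{at }c=c^*.
\end{equation}
The middle expression is continuous and nondecreasing in $c$, and it is strictly increasing wherever it exceeds $b_2$. Hence the root is unique if $\iota>0$. If $\iota=0$, we take $c^*=0$. In both cases $c^*\le b$. We write $C^*=C(c^*)$. Because $a_i\ge a_N$,
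\begin{equation}\label{eq:slack}
a_i+c-b\ge0\qquad\text{for } 1\le i\le N\text{ and } c\ge c^*.
\end{equation}

\subsection{Lower bounds for all policies}\label{sec:lower}

Fix a policy with throughput at least $\theta$. Relabel the task drawn in the definition of $T^{(n)}$ as task $N+1$, and its $N$ predecessors as tasks $1,\dots,N$. Then
\begin{equation}\label{eq:window}
T^{(n)}=V+S_{N+1},\qquad V=H+\sum_{i=1}^N(S_i+I_i),\qquad H=s_1-t_{N+1}.
\end{equation}
All these variables are integrable. Given the original index of the drawn task, the relabeled computation times are i.i.d.\ with their original distribution. Together with \eqref{eq:dead}, this gives three facts:
\begin{itemize}
\item $H$ is independent of $(S_1,\dots,S_N)$;
\item $I_i$ is independent of $(S_{i+1},\dots,S_N)$;
\item $V$ is independent of $S_{N+1}$.
\end{itemize}
Each relabeled $\E I_i$ is an average of $n$ of the first $n+N-1$ expected idle times. In the original labels, the total of these is at most $\E s_{n+N}-(n+N-1)b_2$. Hence
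\begin{equation}\label{eq:budget}
\E I_i\le\iota+\varepsilon_n\quad(1\le i\le N),\qquad 0\le\varepsilon_n\to0 .
\end{equation}

Now build the reference queue from the same $S_1,\dots,S_N$. Let $\psi$ be bounded and nondecreasing, and put $g_k=\E\psi(W_k)=\E\psi(M_k)$, which is nondecreasing in $k$. For $1\le i\le N$, the variable
\[
W'=U_N-\min_{i\le j\le N}U_j
\]
depends only on $S_{i+1},\dots,S_N$ and is distributed as $W_{N-i}$. Moreover, $W_N\ge W'$, with equality if $W_i=0$. So every integrable $I\ge0$ that is independent of $(S_{i+1},\dots,S_N)$ satisfies $\E[I\psi(W_N)]\ge g_{N-i}\,\E I$. Equivalently,
\begin{equation}\label{eq:one}
\Cov\big(I,\psi(W_N)\big)\ge-(g_N-g_{N-i})\,\E I,\qquad\text{with equality if $I>0$ implies $W_i=0$.}
\end{equation}
The inequality applies to $I_i$, and the equality applies to $J_i$. Since $V-W_N=H+Nc+\sum_i(I_i-J_i)$, equations \eqref{eq:v} and \eqref{eq:budget} give
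\begin{equation}\label{eq:key}
\Cov\big(V-W_N,\psi(W_N)\big)\ \ge\ \sum_{i=1}^N(a_i+c-b-\varepsilon_n)(g_N-g_{N-i}).
\end{equation}
If $\Var V<\infty$, the same argument applies to $\psi(x)=x$. Indeed, $VW_N$, $HW_N$ and $Z_NW_N$ are then integrable, and so are the nonnegative variables $I_iW_N$.

\begin{proposition}\label{prop:cx}
Let $c=c^*$, and let $S$ be a computation time independent of the reference queue. For every policy with throughput at least $\theta$ and every convex $\varphi$,
\[
D_\varphi\ \ge\ \E\varphi\big(\widetilde W_N+\widetilde S\big)\qquad\text{and}\qquad
D_\varphi\ \ge\ \E\varphi\big(\widetilde{U_N^+}+\widetilde S\big).
\]
\end{proposition}

\begin{IEEEproof}
A convex function is an increasing limit of Lipschitz convex functions. By monotone convergence, we may assume that $\varphi$ has a Lipschitz constant $\ell$. The function $f(x)=\E\varphi(x+\widetilde S)$ is convex, its right derivative satisfies $|f'|\le\ell$, and $\E\varphi(\widetilde T^{(n)})=\E f(\widetilde V)$. For any integrable $X$, the tangent inequality gives
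\[
\E f(\widetilde V)\ge\E f(\widetilde X)+\Cov\big(V-X,\psi(X)\big),\qquad \psi(x)=f'(x-\E X).
\]

For $X=W_N$, the covariance is at least $-2N\ell\varepsilon_n$ by \eqref{eq:key} and \eqref{eq:slack}. Letting $n\to\infty$ proves the first bound.

For $X=U_N^+$, we have $V-X=H+Nc+\sum_iI_i-U_N^-$. Also $\psi(X)\ge\psi(0)$, with equality when $U_N^->0$. The covariance is therefore at least
\[
\Big(\E U_N^--\sum_i\E I_i\Big)\big(\E\psi(X)-\psi(0)\big).
\]
By \eqref{eq:cstar}, $\E U_N^-=N(a_N+c-b_2)=N\iota$. By \eqref{eq:budget}, the last display is again at least $-2N\ell\varepsilon_n$.
\end{IEEEproof}

\begin{proposition}\label{prop:sd}
For every policy with throughput at least $\theta$ and every $c$ with $v(c)>0$,
\begin{equation}\label{eq:cs}
D_{sd}^2\ \ge\ \sigma^2+\frac{(C(c)^+)^2}{v(c)} .
\end{equation}
Moreover, $D_{sd}^2\ge\sigma^2+C(c)$ for every $c\ge c^*$. The choice $c=c^*$ gives \eqref{eq:main}, and $c=b$ gives
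\begin{equation}\label{eq:trunc}
D_{sd}^2\ \ge\ \sigma^2+\sum_{k=1}^N\frac1k\,\E\big[((Z_k-kb)^+)^2\big].
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have $\Var T^{(n)}=\sigma^2+\Var V$. We may assume that $D_{sd}<\infty$ and consider only those $n$ for which $\Var V<\infty$. With $\psi(x)=x$, equations \eqref{eq:key} and \eqref{eq:Cv} give
\[
\sqrt{v\,\Var V}\ \ge\ \Cov(V,W_N)\ \ge\ C(c)-\varepsilon_nNm_N .
\]
Letting $n\to\infty$ proves \eqref{eq:cs}, and shows that $C(c)\le0$ if $v=0$. For $c\ge c^*$, equations \eqref{eq:Cv} and \eqref{eq:slack} give $C(c)\ge v$. The remaining claims follow.
\end{IEEEproof}

\begin{remark}
Proposition \ref{prop:cx} also restricts the delay bound violation probabilities. Let $T$ be the steady-state delay in the system of \cite{Cao}, and let $r$ be an integer bound. Taking $\varphi(x)=(x-r+D_{ave})^+$ gives
\[
\sum_{j\ge r}P\{T>j\}\ \ge\ \E\big(\widetilde W_N+\widetilde S-(r-D_{ave})\big)^+ .
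\]
\end{remark}

\subsection{A sliding-window pacing policy}

Equality in \eqref{eq:one} requires idling only when the reference queue is empty. This suggests the following rule. After each computation, feed the last $N$ computation times to an empty reference queue with period $c^*$, and copy its last idle time. Explicitly,
\begin{equation}\label{eq:policy}
I_n=\Big(\min_{1\le k\le N}\big(kc^*-S_n-S_{n-1}-\dots-S_{n-k+1}\big)\Big)^+,\qquad
s_{n+1}=s_n+S_n+I_n,\qquad d_n=s_n,
\end{equation}
with $s_1=1$. The values $S_j$ for $j\le0$ are independent dummy samples included in $\omega$.

For a backlogged UE this is a policy, because $s_{n+1}\ge s_n+1$. It uses only completed computations. To implement it on an ideal link, the UE sends the next task ahead and keeps its copy until the server acknowledges the start of its computation. A computation buffer of two tasks suffices.

\begin{proposition}\label{prop:policy}
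For a backlogged UE with an ideal link, policy \eqref{eq:policy} has throughput exactly $\theta$. All its delays $T_n$, $n>N$, are distributed as one variable $T^\circ$, which has the following properties.
\begin{enumerate}
\item $\E T^\circ=Nb+b_2$. No policy with throughput exactly $\theta$ has a smaller average delay.
\item $\Var T^\circ\le\sigma^2+2C^*$.
\item $\E\varphi(\widetilde T^\circ/3)\le D_\varphi$ for every even convex $\varphi$ and every policy with throughput at least $\theta$.
\end{enumerate}
Thus its jitter is within a factor $\sqrt2$ of optimal, and its centered $L^p$ norm is within a factor $3$ of optimal for every $1\le p<\infty$.
\end{proposition}

\begin{IEEEproof}
Take $c=c^*$. Each $I_n$ is distributed as $J_N$, so $\E I_n=\iota$ by \eqref{eq:v} and \eqref{eq:cstar}. This gives the throughput. Since $t_n=s_{n-N}$ and the sequence $(S_n,I_n)$ is stationary, we may take
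\[
T^\circ=V+S_{N+1},\qquad V=\sum_{i=1}^N(S_i+I_i)=Nc+W_N-R,\qquad R=\sum_{i=1}^N(J_i-I_i).
\]
Appendix \ref{app:R} proves three facts:
\begin{equation}\label{eq:R}
0\le I_i\le J_i\ \ (1\le i\le N),\qquad R\overset{d}{=}M_N-U_N^+,\qquad \Var R\le v .
\end{equation}

1) The value of $\E T^\circ$ is immediate. Under any policy, a backlogged UE has $t_k=d_{k-N}\le s_{k-N}$, so $T_k\ge s_k-s_{k-N}+S_k$. Summing over $k=N+1,\dots,N+n$ gives
\[
\E T^{(n)}\ge b_2+\frac1n\sum_{k=1}^N\E(s_{n+k}-s_k).
\]
At throughput exactly $\theta$, the right side tends to $b_2+Nb$.

2) If $I_i>0$, then $J_i>0$ and hence $W_i=0$. So \eqref{eq:one} is an equality for each $I_i$. It follows that \eqref{eq:key} holds with equality, with $\varepsilon_n=0$ and $\psi(x)=x$. By \eqref{eq:Cv}, $\Cov(V,W_N)=C^*$. Expanding $\Var R=\Var(W_N-V)$ now gives
\[
\Var V=2C^*-v+\Var R\le2C^*.
\]

3) By \eqref{eq:R}, we can enlarge the probability space and write $R=M'-P'$, where $(M',P')$ is distributed as $(M_N,U_N^+)$ and is independent of $S=S_{N+1}$. To do so, sample the pair from its conditional distribution given that its difference equals $R$. Then
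\[
\widetilde T^\circ=(\widetilde W_N+\widetilde S)-(\widetilde M'+\widetilde S)+(\widetilde P'+\widetilde S).
\]
Since $\varphi$ is even and convex,
\[
\E\varphi(\widetilde T^\circ/3)\le\tfrac23\,\E\varphi(\widetilde W_N+\widetilde S)+\tfrac13\,\E\varphi(\widetilde{U_N^+}+\widetilde S).
\]
Both expectations on the right are at most $D_\varphi$ by Proposition \ref{prop:cx}.
\end{IEEEproof}

The next result returns to whole slots and to the discrete-time Markovian arrival process (D-MAP) used in \cite{Cao}. In a D-MAP, a finite Markov chain makes one transition per slot, and each transition generates a task with a probability that depends on that transition.

\begin{proposition}\label{prop:map}
Suppose that the link is ideal and that tasks are generated by an irreducible D-MAP with rate $\lambda>\mu_2$. There are constants $\kappa,\gamma>0$, depending only on the D-MAP and the computation time distribution, with the following property. For every $N$ and every $\theta\le\mu_2$, some policy with integer times has throughput at least $1/(b+\kappa e^{-\gamma N})$ and jitter
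\[
D_{sd}\le\sqrt{\sigma^2+2C^*}+\kappa .
\]
\end{proposition}

\begin{IEEEproof}
See Appendix \ref{app:map}.
\end{IEEEproof}

\subsection{Discussion on the multi-user case}

Cao \emph{et al.} leave open the case of users that share a virtual machine. Our results cover it when the service order is cyclic. Suppose that $u$ UEs, each with an $N$-task buffer, are served in turn, and that all computation times are i.i.d. Number the tasks in service order. The admission of task $n$ then waits for the departure of task $n-uN$, so \eqref{eq:dead} holds with $uN$ in place of $N$. Propositions \ref{prop:cx} and \ref{prop:sd} therefore hold with this replacement, with $\theta$ the total throughput. So does Proposition \ref{prop:policy} for backlogged UEs with ideal links.

In the latter case, the least jitter at full utilization is $\sigma\sqrt{uN+1}$, by Proposition \ref{prop:sharp} below. Dividing the processor into $u$ separate machines, each $u$ times slower, gives $u\sigma\sqrt{N+1}$. Sharing thus lowers the limit by a factor of at least $\sqrt u$.

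\section{Examples}\label{sec:ex}

In this section the UE is backlogged. We write $D^*$ for the infimum of $D_{sd}$ over all policies with throughput at least $\theta$. Propositions \ref{prop:sd} and \ref{prop:policy} give
\begin{equation}\label{eq:sandwich}
\sigma^2+C^*\le (D^*)^2\le\sigma^2+2C^*.
\end{equation}

\subsection{Sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
The following hold for a backlogged UE with an ideal link.
\begin{enumerate}
\item If $N=1$ or $\theta=\mu_2$, policy \eqref{eq:policy} minimizes $D_\varphi$ for every convex $\varphi$, and $(D^*)^2=\sigma^2+C^*$. For $\theta=\mu_2$, this gives $D^*=\sigma\sqrt{N+1}$.
\item The coefficient $2$ in \eqref{eq:sandwich} cannot be replaced by a smaller constant.
\item If $\theta<\mu_2$, then
\begin{equation}\label{eq:full}
(D^*)^2\le\sigma^2+\sum_{k=1}^\infty\frac1k\,\E\big[((Z_k-kb)^+)^2\big].
\end{equation}
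Hence, by \eqref{eq:trunc}, $(D^*)^2$ tends to the right side as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) In both cases $M_N=U_N^+$, so $R=0$ and $\widetilde T^\circ=\widetilde W_N+\widetilde S$. This attains the first bound of Proposition \ref{prop:cx}. Also $C^*=\Cov(V,W_N)=v$. For $\theta=\mu_2$ we have $c^*=0$ and $W_N=Z_N$, so $v=N\sigma^2$.

2) Fix $N\ge2$. Let $S=N+1$ with probability $1-\epsilon$ and $S=1$ with probability $\epsilon$, and put $b=N+(1-\epsilon)^N$. Then $\sigma^2=\epsilon(1-\epsilon)N^2$ and $0<\iota=O(\epsilon^2)$ as $\epsilon\to0$.

For $c=N$ and $k\le N$, the variable $U_k^+$ equals $k$ if all $k$ computations are long, and equals $0$ otherwise. Thus $a_k=(1-\epsilon)^k$ and $q_k=ka_k$. It follows that $c^*=N$ and
\[
C^*=\big(1-(1-\epsilon)^N\big)\sum_{k=1}^Nk(1-\epsilon)^k=\tfrac12\epsilon N^2(N+1)+O(\epsilon^2).
\]
On the other hand, $v(0)=N\sigma^2$ and $C(0)=N\sigma^2-\iota b_2N(N+1)/2$. So \eqref{eq:cs} with $c=0$ gives $(D^*)^2-\sigma^2\ge\epsilon N^3-O(\epsilon^2)$. The ratio of this bound to $C^*$ tends to $2N/(N+1)$, which is arbitrarily close to $2$.

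3) Assume that the series is finite. Transmit periodically, $d_n=nb$, and start each computation as soon as possible. With $c=b$, we have $T_n=Nb+W_{n-1}+S_n$ for $n>N$. By \eqref{eq:v}, each $\Var W_k$ is at most the series. The means $m_k$ increase to the mean waiting time of a stable D/G/1 queue, which is finite because $\sigma^2<\infty$. Their variation therefore contributes $o(1)$ to $\Var T^{(n)}$.
\end{IEEEproof}

\begin{remark}\label{rem:pool}
Part 3 is the analogue for jitter of the long-lead-time results in \cite{XG18,CLX}. It also shows why the pooled bound is not enough. Fix $\theta<\mu_2$ and a D-PH computation time, and let $N\to\infty$. Then $c^*\to b$, and a Chernoff bound gives $\E(U_N^+)^2\to0$. So the second bound of Proposition \ref{prop:cx} on the variance tends to the trivial value $\sigma^2$. The true limit is the right side of \eqref{eq:full}, which is unbounded as $\theta\uparrow\mu_2$.
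\end{remark}

\subsection{Variation of the jitter limit with the buffer size and throughput}

\subsubsection{The parameters of Cao et al}
Most experiments in \cite{Cao} use $N=10$, slots of $1$ ms, and geometric computation times with $\mu_2\approx5/11$. For this rate, $b_2=2.2$ and $\sigma^2=2.64$. At full utilization, $D^*=\sqrt{11\times2.64}\approx5.39$ ms.

At $\theta=1/3$, the $k$th term of \eqref{eq:trunc} equals
\[
\frac1k\sum_{r=1}^kP\{\mathrm{Bin}(3k,\mu_2)=k-r\}\,(r\sigma^2+r^2b_2^2).
\]
The first ten terms sum to about $4.52$. The right side of \eqref{eq:full} is the sojourn time variance of a D/Geo/1 queue. It equals $z/(1-z)^2\approx8.05$, where $z\in(0,1)$ solves $z=1-\mu_2+\mu_2z^3$. Hence
\[
2.67\ \text{ms}\le D^*\le2.84\ \text{ms}.
\]
The lower value applies to every arrival process, link and pause rule with throughput at least $1/3$.

\subsubsection{Large buffers near full utilization}
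Fix the computation time distribution, and let $N\to\infty$ with $x_N=\iota\sqrt N/\sigma\to x\in(0,\infty)$. Let $G$ be standard normal, and let $y$ solve $\E\max(G,y)=x$. Then
\begin{equation}\label{eq:ht}
\frac{C^*}{N\sigma^2}\ \longrightarrow\ h(x)=\int_0^1\E\big[(G-y\sqrt t)^+(G-x\sqrt t)\big]\,dt .
\end{equation}

To see this, put $G_k=(Z_k-kb_2)/(\sigma\sqrt k)$ and $y_N=(c^*-b_2)\sqrt N/\sigma$. The variables $G_k$ converge in distribution to $G$, and their squares are uniformly integrable. Equation \eqref{eq:cstar} reads $\E\max(G_N,y_N)=x_N$, so $y_N\to y$. The $k$th term of $C^*/\sigma^2$ is
\[
\E\big[(G_k-y_N\sqrt{k/N})^+(G_k-x_N\sqrt{k/N})\big],
\]
and bounded convergence gives \eqref{eq:ht}.

Let $\Phi$ be the distribution function of $G$. For $y\ne0$, integration gives
\[
h(x)=1-\Phi(y)-\frac{x(x-y)}2+\frac{2y-x}{2y^3}\Big(\Phi(y)-\frac12-y\Phi'(y)\Big).
\]
Thus $h(x)\to1$ as $x\to0$, and $h(x)\sim1/(4x^2)$ as $x\to\infty$. In this scaling, the least jitter is of order $\min(\sigma\sqrt N,\ \sigma^2/\iota)$. A substantial reduction from the full-utilization value requires an idle time of order at least $\sigma/\sqrt N$ per task.

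\subsubsection{Pacing compared with rate tuning}
The experiments in \cite{Cao} vary the rate $\mu_1$ of a geometric transmission time. Consider such a link with a fixed $\mu_1<\mu_2$, D-PH computation times and an unlimited computation buffer. The throughput is $\mu_1$. The delay is the sum of $N$ transmission times and a sojourn time in queue 2, whose variance is bounded independently of $N$. By the triangle inequality,
\[
D_{sd}\ge\sqrt{N(1-\mu_1)}/\mu_1-O(1).
\]
At the same throughput, $D^*$ is bounded in $N$ by \eqref{eq:full}. Pacing a fast link can therefore beat slowing a memoryless link by an unbounded factor. Beyond policy \eqref{eq:policy}, at most a factor $\sqrt2$ remains.

\section{Discussion}\label{sec:disc}

The lower bounds involve only the transmission buffer size, the throughput and the computation time distribution. A jitter requirement that violates them cannot be met by adding bandwidth, enlarging the computation buffer or refining the feedback. The bounds can therefore serve as a feasibility test before any Markov chain is solved.

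The assumptions also show which changes of architecture escape the proof. The UE could reject tasks according to the state of the server while its own buffer still has room, which breaks \eqref{eq:dead}. It could learn computation times before admission. Finished results could be held in a playout buffer, at the price of a longer delay. None of these mechanisms is present in \cite{Cao}, and our results make no claim about them.

\section{Conclusion and future directions}\label{sec:conc}

With tail-drop admission, in-order service and unknown i.i.d.\ computation times, a transmission buffer of $N$ tasks puts a dead time of $N$ computations into the feedback loop of an MEC system. We have turned this fact into explicit lower bounds on the jitter and on every convex measure of delay fluctuation. For a backlogged UE with an ideal link, one pacing policy has the least average delay at its throughput and comes within a factor $\sqrt2$ of the least jitter.

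The exact optimum for $N\ge2$ and $\theta<\mu_2$ remains open, as does the best constant in part 3 of Proposition \ref{prop:policy}. For a slow or fading link our lower bounds remain valid, but matching them would require accounting for the randomness of both stages. Shared servers with an adaptive service order are a further direction.

\appendices

\section{Proof of the three facts in \eqref{eq:R}}\label{app:R}

Let $X_j=S_j-c$ for all integers $j$. Extend $U$ to negative indices by $U_j-U_{j-1}=X_j$, and put
\[
B_j=-\min_{-j\le l\le0}U_l=\max_{0\le l\le j}(X_0+X_{-1}+\dots+X_{1-l}),
\]
where an empty sum is $0$. The process $(B_j)$ is distributed as $(M_j)$ and is independent of $X_1,X_2,\dots$.

\emph{Comparison of idle times.} For $1\le i\le N$, rule \eqref{eq:policy} reads
\[
I_i=\Big(\min_{i-N\le j\le i-1}U_j-U_i\Big)^+=\big(-U_i-\max(L_{i-1},B_{N-i})\big)^+ .
\]
Since $J_i=(-U_i-L_{i-1})^+$, we have $0\le I_i\le J_i$.

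\emph{Distribution of $R$.} For $x\ge0$, define the independent passage times
\[
\tau_x=\min\{i\ge1:U_i<-x\},\qquad \rho_x=\min\{j\ge1:B_j>x\},
\]
with $\min\emptyset=\infty$. We have $\tau_x=i$ exactly when $L_{i-1}\le x<-U_i$. So $J_i-I_i$ is the length of the set $\{x\ge0:\tau_x=i,\ B_{N-i}>x\}$. Summing over $i$ shows that $R$ is the length of
\[
\{x\ge0:\tau_x+\rho_x\le N\}=\Big[0,\ \max_{0\le i\le N}\min(L_i,B_{N-i})\Big).
\]
Therefore
\begin{equation}\label{eq:tail}
P\{R>x\}=\sum_{i+j\le N}P\{\tau_x=i\}\,P\{\rho_x=j\}.
\end{equation}

Now consider $R'=M_N-U_N^+=\min(M_N,\,M_N-U_N)$, and define
\[
\rho'_x=\min\{1\le j\le N:U_j>x\},\qquad \tau'_x=\min\{1\le i\le N:U_N-U_{N-i}<-x\}.
\]
Then $R'>x$ if and only if both times are finite. In that case, an index $k$ with $U_k=M_N$ satisfies $\rho'_x\le k\le N-\tau'_x$. Hence $\{R'>x\}=\{\tau'_x+\rho'_x\le N\}$.

For $i+j\le N$, the event $\{\rho'_x=j\}$ depends on the first $j$ increments, and $\{\tau'_x=i\}$ depends on the last $i$. The two events are therefore independent, and their probabilities are $P\{\rho_x=j\}$ and $P\{\tau_x=i\}$. So $P\{R'>x\}$ also equals \eqref{eq:tail}. Both variables are nonnegative, so $R\overset{d}{=}R'$.

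\emph{Variance of $R$.} Let $\delta_k=M_k-M_{k-1}$, so that $\E\delta_k=a_k$. If $\delta_i>0$, the walk is at its maximum at time $i$. Its later record increments are then those of the independent walk restarted at $i$. Thus $\E[\delta_i\delta_N]=a_ia_{N-i}$ for $i<N$, and
\[
\E M_N^2-\E M_{N-1}^2=\E\delta_N^2+2\sum_{i=1}^{N-1}a_ia_{N-i}.
\]
By \eqref{eq:spitzer}, the left side also equals $q_N+\sum_{i=1}^{N-1}a_ia_{N-i}$. Using $\E\delta_N^2\ge a_N^2$ and $(a_i-a_N)(a_{N-i}-a_N)\ge0$, we obtain
\begin{equation}\label{eq:q}
q_N=\E\delta_N^2+\sum_{i=1}^{N-1}a_ia_{N-i}
\ \ge\ a_N^2+2a_Nm_{N-1}-(N-1)a_N^2=2a_Nm_N-Na_N^2 .
\end{equation}
Since $R'$ and $U_N^+$ are nonnegative, $\Cov(R',U_N^+)\ge-(m_N-Na_N)\,Na_N$. Therefore
\begin{align*}
v=\Var(R'+U_N^+)&\ge\Var R'+Nq_N-N^2a_N^2-2Na_N(m_N-Na_N)\\
&=\Var R'+N\big(q_N-2a_Nm_N+Na_N^2\big).
\end{align*}
By \eqref{eq:q}, this is at least $\Var R'=\Var R$.

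\section{Proof of Proposition \ref{prop:map}}\label{app:map}

Let $s_n^\circ$ and $T_n^\circ$ be the start times and delays that \eqref{eq:policy} gives for a backlogged UE with the same computation times. Since $S_n$ is an integer, $\lceil s^\circ_{n+1}\rceil-\lceil s^\circ_n\rceil\ge S_n$. Define a policy with integer times by
\[
s_1=t_N+1,\qquad s_{n+1}=\max\big(s_n+\lceil s^\circ_{n+1}\rceil-\lceil s^\circ_n\rceil,\ t_{n+1}+1\big),\qquad d_n=s_n .
\]
Let $F_n\ge0$ be the amount by which $s_{n+1}$ exceeds the first entry of the maximum. For $n>N$, let $\Delta_n=t_n-s_{n-N}\ge0$ be the time taken to refill a place in queue 1. We first bound an exponential moment of $\Delta_n$, uniformly in $n$, $N$ and $\theta$.

Let $\Gamma_r$ be the number of slots in which the D-MAP generates $r$ tasks. From every initial phase, $\Gamma_r$ has an exponential tail and $\E\Gamma_r/r\to1/\lambda$. Choose $b'\in(1/\lambda,b_2)$, and choose $r_0$ such that $\E\Gamma_{r_0}<r_0b'$ from every phase. For a sufficiently small $\eta>0$,
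\[
\E e^{\eta\Gamma_{r_0}}\le e^{\eta r_0b'}\ \text{ from every phase},\qquad \zeta:=e^{\eta b'}\,\E e^{-\eta S}<1 .
\]
The strong Markov property then gives $\E e^{\eta\Gamma_{r+1}}\le e^{\eta b'(r+r_0)}$ for all $r\ge0$.

Fix $n>N$, and take the largest $j\in\{N+1,\dots,n\}$ with $t_{j-1}<s_{j-N}$. It exists because $t_N<s_1$. By the admission rule, $t_j,\dots,t_n$ are the first $n-j+1$ generation epochs at or after $s_{j-N}$. Hence
\[
\Delta_n\le\max_{N<j\le n}\Big(A_j-\sum_{l=j-N}^{n-N-1}S_l\Big),
\]
where $A_j$ is the time from $s_{j-N}$ to the $(n-j+1)$th generation epoch at or after it.

For each fixed $j$, the variable $A_j$ is $\mathcal G_{j-N}$-measurable, so it is independent of the sum subtracted from it. Given all computation times, including the dummy ones, induction shows that each $t_k$ and each $s_k-1$ is a stopping time of the D-MAP. So the bound for $\Gamma_{n-j+1}$ applies to $A_j$. With $r=n-j$, we obtain
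\[
\E e^{\eta\Delta_n}\le\sum_{r\ge0}e^{\eta b'r_0}\zeta^r=:\kappa_0<\infty .
\]

For $n<N$ we have $F_n=0$. For $n\ge N$ we have $s_n+S_n\ge s_{n+1-N}+N$, so $F_n\le(\Delta_{n+1}+1-N)^+$. Since $(x^+)^2\le2e^{\eta x}/\eta^2$, there is a constant $\kappa_1$, depending only on $\eta$ and $\kappa_0$, such that
\[
\|\Delta_n\|_2\le\kappa_1,\qquad \|F_n\|_2\le\kappa_1e^{-\eta N/2}.
\]
It follows that $\limsup_n\E s_n/n\le b+\kappa_1e^{-\eta N/2}$. Finally, for $n>N$,
\[
|T_n-T^\circ_n|\le1+\Delta_n+\sum_{i=n-N}^{n-1}F_i .
\]
The $L^2$ norm of the right side is at most $1+\kappa_1+N\kappa_1e^{-\eta N/2}$, which is bounded in $N$. The triangle inequality and part 2 of Proposition \ref{prop:policy} complete the proof, with $\gamma=\eta/2$.

\end{document}
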